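# The Price of First-Come-First-Served for Stable Transaction Processing in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a blockchain with $s$ shards in which each transaction accesses at most $k$ shards and conflicting transactions must be executed in different rounds. An adversary generates transactions with rate $\rho$ and burstiness $b$. Adhikari, Busch and Kowalski gave a scheduler that is stable at rate $\Omega(1/k)$ with latency $O(kb+\mathfrak D)$, where $\mathfrak D$ bounds the communication delay. It reorders conflicting transactions freely. We ask how much of this reordering can be avoided. Call a randomized scheduler *$\varphi$-fair* if the earlier of any two conflicting transactions is executed first with probability at least $\varphi$.

For every fixed $k\ge2$ we prove a threshold at $\varphi=k/(2k-1)$. Below it, given synchronized timestamps, the known bounds on rate, latency and queue size can be kept up to constant factors. Above it, every scheduler has latency $b\cdot s^{\Omega(1)}$ at every positive rate, once $b$ is a sufficiently large polynomial in $s$.

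For large transactions we find the exact exponents. Fix $\varphi\in(1/2,1)$, $b\ge 2$ and $\mathfrak D$, and let $k\to\infty$ with $k=s^{o(1)}$. At rates between $s^{-o(1)}$ and $1/(12k\lceil\log s\rceil^2)$, the optimal queue size is $s^{1/(2-2\varphi)+o(1)}$ and the optimal latency is $s^{(2\varphi-1)/(2-2\varphi)+o(1)}$. The lower bounds hold even for centralized schedulers that know the future and communicate instantly.

## 1 Introduction

A sharded blockchain gains throughput by executing transactions in parallel when they touch different shards. Its worst-case behavior can be studied against an adversary that places at most $\rho\tau+b$ transactions on each shard in any interval of length $\tau$. A scheduler is stable if its queues and latency stay bounded against this adversary.

The best stable rate is known up to a constant factor. No scheduler is stable above $\max\{2/(k+1),\,2/\lfloor\sqrt{2s}\rfloor\}$ [2]. The single-leader scheduler of Adhikari, Busch and Kowalski [1] is stable at rate $\max\{1/(16k),\,1/(16\lceil\sqrt s\rceil)\}$. Its queue size is $O((b+\rho\mathfrak D)s)$ and its latency is $O(b\min\{k,\sqrt s\}+\mathfrak D)$. Their multi-leader scheduler is stated to match these bounds up to polylogarithmic factors.

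Both schedulers color the conflict graph of a batch and execute the colors in turn. A transaction can therefore lose a race for an account to one that was generated later. In trading applications this is costly, and many protocols have been designed to prevent it [13, 19, 21].

Perfect first-come-first-served order is incompatible with any rate above $2/s$ (Example 3.1). One may still hope to strengthen [1] so that the earlier transaction *usually* wins. We determine how far this can go. The limit is

$$\varphi_k:=\frac{k}{2k-1},$$

which equals $2/3$ for transfers between two shards and tends to $1/2$ as $k$ grows.

| Fairness | Conditions | Result | Source |
|---|---|---|---|
| none | $\rho\le 1/(16k)$ | latency $O(kb+\mathfrak D)$, queue size $O((b+\rho\mathfrak D)s)$ | [1] |
| $\varphi_k-1/R$ | $\rho\le1/(20kR)$ | latency $O(kRb+\mathfrak D)$, queue size $O((b+\rho\mathfrak D)s)$ | Theorem 6.2 |
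| $\varphi_k+\varepsilon$ | fixed $k\ge2$, $b\ge s^{k+2}$, any $\rho$ | latency $\Omega(b\,s^{\varepsilon^2/k})$ | Theorem 4.5 |
| $\varphi_{k-1}+\varepsilon$ | fixed $k\ge3$, $b\ge s^{k+2}$, any $\rho$ | latency $\Omega(b\,s^{2\varepsilon}/\log^4 s)$ | Theorem 4.4 |
| fixed $\varphi\in(\frac12,1)$ | fixed $b\ge2$ and $\mathfrak D$; $k\to\infty$, $k=s^{o(1)}$; $s^{-o(1)}\le\rho\le\frac1{12k\lceil\log s\rceil^2}$ | optimal queue size $s^{\frac1{2-2\varphi}+o(1)}$, optimal latency $s^{\frac{2\varphi-1}{2-2\varphi}+o(1)}$ | Corollary 6.4 |

*Table 1: Our results and the single-leader bounds of [1]. Here $R$ is a positive integer and $\varepsilon>0$ is fixed. Our schedulers use synchronized timestamps.*

**Contributions.** To our knowledge, these are the first trade-offs between probabilistic order fairness and the stability bounds of a sharded system.

- **A threshold for every fixed $k\ge2$.** Any constant excess of $\varphi$ over $\varphi_k$ multiplies the latency bound of [1] by a power of $s$ when $b$ is large. Large $b$ is a natural regime in [1], where $b$ also absorbs the backlog built up before the network stabilizes. The lower bound remains true if fairness is promised only to transactions with a head start of $\Delta$ rounds, provided $b\ge\Delta s^{k+2}$. Conversely, every constant $\varphi<\varphi_k$ costs only constant factors.
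- **Exact exponents for large $k$.** Already with $b=2$, the queue size must grow like $s^{1/(2-2\varphi)}$ in the regime of the last row of Table 1, and we give a matching scheduler. Up to factors $s^{o(1)}$, the linear queues of [1] become $s^2$ at $75\%$ fairness and $s^5$ at $90\%$.

**Paper Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Sections 4 and 5 prove the lower bounds on latency and on queue size. Section 6 gives the matching schedulers, and Section 7 lists what remains open.

## 2 Related Work

Adversarial queuing theory is due to Borodin et al. [4]. It was applied to transactional memory in [6] and to sharding in [1, 2]. These works place no constraint on the relative order of conflicting transactions. The stateless scheduler of [3] gives priority to older transactions to avoid starvation, and is analyzed by its competitive ratio.

Order fairness has mostly been studied as a property of consensus [13, 21]. Haechi [19] enforces a timestamp order across shards. Probabilistic notions appear in [11, 20], and [20] proves a trade-off between treating simultaneous requests equally and ordering well-separated requests correctly. The obstacles in this literature are faulty nodes, network delays and clock errors. Our lower bounds need none of these, since they come from the need to execute in parallel. Closest in this respect is the work of Hay and Friedman [12], who observe that keeping the exact order of a block can force sequential execution even when its conflict graph has a small chromatic number. This corresponds to $\varphi=1$ for a single batch.

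Several of our tools are borrowed. Acyclic digraphs on which orderings with few levels do little better than random were constructed in [7, 9]. Sparse digraphs whose depth survives the deletion of many edges go back to [8, 16]. Lemmas 3.2 and 5.1 are quantitative statements of this kind, derived from classical inequalities. Our schedulers use min-wise hashing [5], random delays [14], and the bit-deletion argument of Valiant's depth reduction [17]. The main new step is the bound on ties in Section 4, which produces the constant $k/(2k-1)$.

## 3 Technical Preliminaries

We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{i\le n}1/i$ and $\log=\log_2$. Note that $\ln n-\frac12\le H_n-1\le\ln n$.

**Transactions and the Adversary.** A transaction $T$ has a real generation time $\mathrm{gen}(T)\ge0$ and a nonempty set $S(T)$ of at most $k$ destination shards. Let $0<\rho\le1$, and let $b$ be a positive integer. A pattern of transactions is *admissible* if, in every interval of length $\tau$, at most $\rho\tau+b$ of the generated transactions access any one shard.

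Two transactions *conflict* if they share a destination shard. In the lower bounds, each shard holds one account and every access updates it, so these are real conflicts on accounts. For the upper bounds, this convention only makes the task harder.

**Schedules.** Round $r$ is the time interval $[r-1,r)$. A scheduler executes (pre-commits or aborts) each transaction $T$ in a round $\mathrm{ex}(T)>\mathrm{gen}(T)$. Conflicting transactions are executed in different rounds and are serialized in that order. This is the cost model of [1], where a leader spends one time unit on each color. We write $T\prec T'$ if $\mathrm{ex}(T)<\mathrm{ex}(T')$.

A transaction is *pending* from its generation until its outcome is recorded at its destination shards, which happens no earlier than time $\mathrm{ex}(T)$. The *latency* of a scheduler is the longest time for which a transaction is pending. Its *queue size* is the largest total number of simultaneously pending transactions. Both are taken over all admissible patterns and all outcomes of the scheduler's coins.

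The lower bounds use nothing else about the scheduler. In particular, they cover any number of leaders and any shard graph.

**Communication.** For the upper bounds, the integer $\mathfrak D$ bounds the time to deliver and locally process a message. As in [1], transactions generated before the Global Stabilization Time count as an initial burst, and we start time at that point. We additionally assume synchronized clocks, with which home shards stamp their transactions.

**Fairness.** A scheduler is *$\varphi$-fair* if, for every admissible pattern and all conflicting $T,T'$ with $\mathrm{gen}(T)<\mathrm{gen}(T')$, we have $\Pr[T\prec T']\ge\varphi$. It is *$\varphi$-fair with head start $\Delta$* if this is required only when $\mathrm{gen}(T')\ge\mathrm{gen}(T)+\Delta$. The second requirement is weaker.

**Example 3.1.** Suppose $T_1,T_2,T_3$ are generated in this order and access $\{S_1\}$, $\{S_1,S_2\}$ and $\{S_2\}$. First-fit coloring gives them colors $1,2,1$, so $T_3$ overtakes $T_2$.

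Some overtaking is unavoidable. Let $s\ge3$, and generate $T_i$ at time $2i/(\rho s)$ on shards $i$ and $i+1$ modulo $s$. This pattern is admissible with $b=2$. A $1$-fair scheduler executes at most one transaction per round, so it is unstable when $\rho>2/s$.

**Harmonic Pairs.** For $n\ge2$, let $\mathcal D_n$ be the distribution on pairs $i<j$ in $[n]$ with probabilities proportional to $1/(j-i)$. The normalizing constant is $\sum_{d=1}^{n-1}(n-d)/d=n(H_n-1)$. Hence

$$\Pr[\text{a given index belongs to the pair}]\le\frac2n\cdot\frac{H_n}{H_n-1}.\tag{1}$$

**Lemma 3.2.** *For all $y_1,\dots,y_n\in[t]$,*

$$\mathbb E_{(i,j)\sim\mathcal D_n}\operatorname{sgn}(y_j-y_i)\le\frac{\ln t+2}{H_n-1}.$$

*Proof.* Hilbert's inequality [15] states that $\bigl|\sum_{i\ne j}z_j\bar z_i/(j-i)\bigr|\le\pi\sum_i|z_i|^2$ for complex $z_1,\dots,z_n$. Taking $z_j=\exp(\sqrt{-1}\,\theta y_j)$ gives, for every real $\theta$,

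$$\Bigl|\sum_{i<j}\frac{\sin(\theta(y_j-y_i))}{j-i}\Bigr|\le\frac{\pi n}2 .$$

For integers $z$ with $|z|<t$, the discrete sine expansion of the sign function is

$$\operatorname{sgn}(z)=\sum_{0<m<t,\ m\text{ odd}}\frac2t\cot\Bigl(\frac{\pi m}{2t}\Bigr)\sin\Bigl(\frac{\pi mz}t\Bigr).$$

The $m$-th coefficient lies in $[0,4/(\pi m)]$, so the coefficients sum to at most $\frac4\pi(1+\frac12\ln t)$. Therefore $\sum_{i<j}\operatorname{sgn}(y_j-y_i)/(j-i)\le n(\ln t+2)$. Divide by $n(H_n-1)$. ∎

## 4 Latency Lower Bound above the Fairness Threshold

**High-level Idea:** We cut the execution into windows and label each transaction by its window. Small latency means few labels. By Lemma 3.2, pairs with different labels then give the earlier transaction almost no advantage. The advantage must therefore come from *ties*, which are conflicting pairs in the same window.

A shard creates ties by gathering its transactions in a few favorite windows. We design patterns in which a transaction can rarely lie in a favorite window of two of its shards. The $k$ shards of each transaction then compete for it, and this limits the probability of a tie to about $1/(2k-1)=2\varphi_k-1$.

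### 4.1 Race Patterns

A *race pattern* with $m\ge2$ slots and $n\ge2$ phases is specified by the following data:

- a totally ordered finite set $X$ of *instants*, the $r$-th of which is the time $r\Delta$;
- a finite set $\Omega$ of slot values and a set $V$ of shards;
- a map $c:X\times\Omega\to V\times[n]$, whose values we call *cells*.

We require two properties.

**(R1)** If $(x,\omega)$ is uniform, then $c(x,\omega)$ is uniform on $V\times[n]$.

**(R2)** If $c(x,\omega)=(v,i)$ and $c(x',\omega')=(v,j)$ with $i<j$, then $x<x'$.

For each *type* $(x,\omega_1,\dots,\omega_m)\in X\times\Omega^m$, the adversary generates $M$ transactions at instant $x$. Within $V$, they access exactly the shards of the cells $c(x,\omega_1),\dots,c(x,\omega_m)$. They may also access shards outside $V$.

Fix an outcome of the scheduler's coins and a window length $W$. The *label* of $T$ is $Y(T)=\lceil\mathrm{ex}(T)/W\rceil$.

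Draw $x,\omega_1,\dots,\omega_m$ uniformly and independently, and draw a uniform permutation $\pi$ of $[m]$. Let $\mathbf T$ be a uniform transaction of type $(x,\omega_{\pi(1)},\dots,\omega_{\pi(m)})$. Put $Y=Y(\mathbf T)$ and $c_r=c(x,\omega_r)$. Then $\mathbf T$ is uniform among all transactions. Because of $\pi$, the joint law of $(x,\omega_1,\dots,\omega_m,Y)$ is invariant under permutations of the slots.

Let $\mu_c$ be the law of $Y$ given $c_1=c$. For a parameter $\delta\in(0,1)$, define

$$A(c)=\{y:\mu_c(y)\ge\delta\},\qquad h(c)=\mu_c(A(c)).$$

The set $A(c)$ consists of the favorite labels of cell $c$, and $|A(c)|\le1/\delta$. Let $E_r$ be the event $Y\in A(c_r)$.

**Lemma 4.1.** $\displaystyle \mathbb E\,h(c_1)^2\le\frac1{2m-1}+(m-1)\Pr[E_1\cap E_2]$.

*Proof.* Write $h_r=h(c_r)$, $Z=\mathbb E h_1^2$ and $p=\Pr[E_1\cap E_2]$. By symmetry, $\Pr[E_r\mid c_r]=h_r$, so $\mathbb E[h_r\mathbf 1_{E_r}]=Z$ for every $r$. Since $0\le h_r\le1$, we have pointwise

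$$\sum_r h_r\mathbf 1_{E_r}\le\max_r h_r+\sum_{r<r'}\mathbf 1_{E_r\cap E_{r'}}.\tag{2}$$

Given $x$, the variables $h_1,\dots,h_m$ are independent and identically distributed. Let $q_x$ be their quantile function. As in [10], the Cauchy–Schwarz inequality gives

$$\mathbb E[\max_r h_r\mid x]=\int_0^1q_x(u)\,mu^{m-1}\,du\le\frac m{\sqrt{2m-1}}\sqrt{\mathbb E[h_1^2\mid x]}.$$

Take expectations in (2), apply Jensen's inequality, and divide by $m$. We obtain

$$Z\le\sqrt{\frac Z{2m-1}}+\frac{m-1}2\,p\le\frac12\Bigl(Z+\frac1{2m-1}\Bigr)+\frac{m-1}2\,p .$$

Rearranging proves the lemma. ∎

**Lemma 4.2.** *Run a scheduler that is $\varphi$-fair with head start $\Delta$ on an admissible race pattern. Suppose that, for every outcome of its coins, all labels lie in $[t]$ and $\Pr[E_1\cap E_2]\le p$. Then*

$$2(\varphi-\varphi_m)\le(m-1)p+\delta+\frac{\ln t+3}{H_n-1}.$$

*Proof.* Draw $v\in V$ uniformly and $(i,j)\sim\mathcal D_n$. Draw $T$ from the law of $\mathbf T$ given $c_1=(v,i)$. Independently, draw $T'$ from the law of $\mathbf T$ given $c_1=(v,j)$. Both transactions access $v$, and (R2) gives $\mathrm{gen}(T')\ge\mathrm{gen}(T)+\Delta$.

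This distribution of pairs does not depend on the scheduler. By averaging, some outcome of the coins has $\Pr[T\prec T']\ge\varphi$, and we fix that outcome. Since $T\prec T'$ implies $Y(T)\le Y(T')$,

$$2\varphi-1\le\mathbb E\operatorname{sgn}\bigl(Y(T')-Y(T)\bigr)+\Pr[Y(T)=Y(T')].$$

For the first term, fix $v$ and draw independent labels $y_i\sim\mu_{(v,i)}$ for all $i\in[n]$. Averaging Lemma 3.2 over these labels and over $v$ bounds the term by $(\ln t+2)/(H_n-1)$.

For the second term, let $\kappa(c)=\sum_y\mu_c(y)^2\le1$. Given $v,i,j$, the probability of a tie is

$$\sum_y\mu_{(v,i)}(y)\,\mu_{(v,j)}(y)\le\tfrac12\bigl(\kappa(v,i)+\kappa(v,j)\bigr).$$

By (1) and (R1), the overall probability of a tie is at most

$$\frac{H_n}{H_n-1}\,\mathbb E\,\kappa(c_1)\le\mathbb E\,\kappa(c_1)+\frac1{H_n-1}.$$

Separating the labels in $A(c)$ from the others gives $\kappa(c)\le h(c)^2+\delta$. Now apply Lemma 4.1 and the identity $2\varphi_m-1=1/(2m-1)$. ∎

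It remains to make $\Pr[E_1\cap E_2]$ small. We use the following observation.

**Lemma 4.3.** *Let $A$ be a random set of at most $1/\delta$ labels. Call $y$ popular if $\Pr[y\in A]\ge\delta^2$. There are at most $\delta^{-3}$ popular labels. For any fixed set $A'$ of at most $1/\delta$ labels, $A\cap A'$ contains an unpopular label with probability at most $\delta$.*

*Proof.* The first claim follows from $\sum_y\Pr[y\in A]\le1/\delta$. The second is a union bound over $A'$. ∎

**Choice of $M$ and $W$.** Assume $\Delta\ge1$, $b\ge\Delta s^{k+2}$ and $s\ge k$. Both patterns below have $m\le k$, $|X|\le s^2$ and $|\Omega|=|V|\le s$. Let

$$B=M|X||\Omega|^{m-1}\le Ms^{k+1},$$

so that there are $B|V|$ transactions in total. By (R1), at most $kB$ of them access any shard in $V$. The same will hold for the shards outside $V$.

Take the largest $M$ with $kB\le b$. Then $M\ge1$ and $B\ge b/(2k)$, and the pattern is admissible for every $\rho$.

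For a parameter $\eta$ with $2k/b\le\eta\le1$, put $W=\lfloor\eta B\rfloor\ge\eta b/(4k)$. Generation ends by time $\Delta s^2\le b$. If the latency is $L$, all labels therefore lie in $[t]$, where

$$t=\Bigl\lceil\frac{b+L}W\Bigr\rceil\le\frac{5k}\eta\Bigl(1+\frac Lb\Bigr).\tag{3}$$

### 4.2 Analysis with Clock Shards

The first pattern spends one shard of each transaction on a *clock*. Transactions generated together share a clock shard, which forces them to spread over many windows.

**Theorem 4.4.** *Fix $k\ge3$ and $\varepsilon>0$. For all sufficiently large $s$, all $\rho>0$, $\Delta\ge1$ and $b\ge\Delta s^{k+2}$, every scheduler that is $(\varphi_{k-1}+\varepsilon)$-fair with head start $\Delta$ has latency $\Omega(b\,s^{2\varepsilon}/\log^4s)$. The hidden constant depends only on $k$ and $\varepsilon$.*

*Proof.* Let $n=\lfloor s/2\rfloor$, $m=k-1$ and $X=[n]$. Let $\Omega=V$ be a set of $n$ shards, and put $c(x,\omega)=(\omega,x)$. Properties (R1) and (R2) are immediate. Take $n$ further shards, and let all $B$ transactions of instant $x$ also access the $x$-th of them. Set $\delta=1/\ln n$ and $\eta=\delta^4$.

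Condition on $x$. At most $W$ transactions of this instant have any given label, so $\Pr[Y=y\mid x]\le\eta$ for all $y$. The sets $A(c_1)$ and $A(c_2)$ are independent given $x$. Apply Lemma 4.3 to $A(c_1)$.

If $E_1\cap E_2$ occurs, then either $Y$ is popular or $A(c_1)\cap A(c_2)$ contains an unpopular label. Hence $\Pr[E_1\cap E_2]\le\eta\delta^{-3}+\delta=2\delta$.

Lemma 4.2 now gives $2\varepsilon\le2k\delta+(\ln t+3)/(H_n-1)$. Thus $\ln t\ge2\varepsilon(H_n-1)-2k-3$, and (3) completes the proof. ∎

### 4.3 Analysis with Nested Shards

To reach $\varphi_k$, all $k$ shards must take part in the competition. We use shards whose lifetimes lie on $G$ different time scales. For almost every pair of slots, the shorter-lived shard then acts as a clock for the longer-lived one.

**Theorem 4.5 (Fairness threshold).** *Fix $k\ge2$ and $\varepsilon>0$. For all sufficiently large $s$, all $\rho>0$, $\Delta\ge1$ and $b\ge\Delta s^{k+2}$, every scheduler that is $(\varphi_k+\varepsilon)$-fair with head start $\Delta$ has latency $\Omega(b\,s^{\varepsilon^2/k})$. The hidden constant depends only on $k$ and $\varepsilon$.*

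*Proof.* We may assume $\varphi_k+\varepsilon\le1$. Put

$$G=\lceil k/\varepsilon\rceil,\qquad n=\bigl\lfloor(s/G)^{1/(G-1)}\bigr\rfloor,\qquad\delta=\frac\varepsilon{4k^2},\qquad\eta=\frac{\delta^4}G .$$

Let $m=k$, and let $X=[n]^G$ in lexicographic order. Let $\Omega=V=[G]\times[n]^{G-1}$. For a slot value $\omega=(g,a)$, call $g$ its *level*, and define

$$\sigma(x,\omega)=(g;\,x_1,\dots,x_{g-1},\,a_g,\dots,a_{G-1}),\qquad c(x,\omega)=\bigl(\sigma(x,\omega),\,x_g\bigr).$$

The shard $\sigma(x,\omega)$ is uniform on $V$, and $x_g$ is uniform and independent of it. This gives (R1). All instants at which a given shard of level $g$ is used have the same first $g-1$ digits. This gives (R2).

Write $\omega_r=(g_r,a^{(r)})$ and $\sigma_r=\sigma(x,\omega_r)$. At most $W$ of the $B|V|$ transactions access a given shard $v$ and have a given label $y$. Since $\mathbf T$ is uniform and accesses $\sigma_2$,

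$$\Pr[Y=y\mid\sigma_2=v]\le|V|\cdot\frac W{B|V|}\le\eta .\tag{4}$$

For fixed $x$ and $g$, apply Lemma 4.3 to the random set $A(c(x,(g,a)))$ with $a$ uniform. Let $P(x,g)$ be its set of popular labels. This set depends only on $g$ and $x_1,\dots,x_g$.

Suppose that $E_1\cap E_2$ occurs and $g_1<g_2$. There are two cases.

- **Case 1: $Y\in P(x,g_1)$.** The shard $\sigma_2$ determines $g_2$ and $x_1,\dots,x_{g_2-1}$. It therefore determines the set $\bigcup_{g<g_2}P(x,g)$, which has at most $G\delta^{-3}$ elements. By (4), $Y$ lies in this set with probability at most $G\delta^{-3}\eta=\delta$.
- **Case 2: $Y\notin P(x,g_1)$.** Condition on $x$, $\omega_2$ and $g_1$. Then $A(c_2)$ is fixed and $a^{(1)}$ is still uniform. By Lemma 4.3, $A(c_1)\cap A(c_2)$ contains a label outside $P(x,g_1)$ with probability at most $\delta$.

The situation $g_2<g_1$ is symmetric, and $\Pr[g_1=g_2]=1/G$. Hence $\Pr[E_1\cap E_2]\le1/G+4\delta$. Lemma 4.2 yields

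$$2\varepsilon\le\frac{k-1}G+4k\delta+\frac{\ln t+3}{H_n-1}\le\varepsilon+\frac{\ln t+3}{H_n-1}.$$

Thus $t=\Omega(n^\varepsilon)$. Since $G-1\le k/\varepsilon$, we have $n=\Omega(s^{\varepsilon/k})$. The theorem follows from (3). ∎

## 5 Queue Size Lower Bound with Constant Burstiness

**High-level Idea:** We now use a long steady stream with $b=2$. A bounded-degree graph selects pairs of transactions that imitate $\mathcal D_n$, and each selected pair receives a common shard. If queues stay small, the $n$ transactions of the stream are almost all executed within $O(nk/(\rho s))$ rounds. Lemma 3.2 shows that this is too few rounds unless $n$ is very large.

We use the uniform convergence theorem for VC classes [18, Theorem 8.3.23]. If a family of sets has VC dimension at most $d$, where $d\ge1$, and $M$ points are sampled independently, then the expected maximum difference between empirical frequency and true probability is at most $c\sqrt{d/M}$. Here $c$ is an absolute constant.

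**Lemma 5.1.** *There is an absolute constant $c_0$ with the following property. For all $n\ge4$ and $k\ge4c_0^2$, there is a multigraph on $[n]$ with maximum degree at most $k$ and at least $kn/16$ edges such that, for every $t$ and every $y\in[t]^n$, the fraction of edges $i<j$ with $y_i<y_j$ is at most*

$$\frac12+\frac{\ln t+2}{2(H_n-1)}+\frac{c_0}{\sqrt k}.$$

*Proof.* Consider the sets $\{(i,j):i<j,\ y_i<y_j\}$ for $y\in\mathbb R^n$. Each is the set of pairs on which some linear order agrees with the natural order: sort by $y$ and break ties by decreasing index. No linear order orients a cycle cyclically. A shattered set of pairs is therefore a forest, and the VC dimension is less than $n$.

Sample $M=\lceil kn/8\rceil$ edges independently from $\mathcal D_n$. Let $D_1$ be the maximum difference between empirical frequency and true probability over these sets. Then $\mathbb ED_1\le c\sqrt{8/k}$.

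Delete every edge that has an endpoint of degree greater than $k$, and let $D_2$ be the fraction deleted. By (1), a random edge contains a given vertex with probability at most $4/n$. The number of other edges at an endpoint of a given edge is thus binomial with mean at most $k/2$. By Chebyshev's inequality, it reaches $k$ with probability at most $2/k$. Hence $\mathbb ED_2\le4/k$.

With $c_0=c\sqrt8+4$, some sample has $D_1+D_2\le c_0/\sqrt k\le1/2$. At least $kn/16$ of its edges remain, and the deletions change any frequency by at most $D_2$. Finally, under $\mathcal D_n$ we have $\Pr[y_i<y_j]\le\frac12+\frac12\mathbb E\operatorname{sgn}(y_j-y_i)$. Apply Lemma 3.2. ∎

**Theorem 5.2 (Queue size).** *There is an absolute constant $c_1$ with the following property. Let $s\ge2$, $b\ge2$ and $\varphi\le1$, and put*

$$\beta=2(1-\varphi)+\frac{c_1}{\sqrt k},\qquad Q_0=\Bigl(\frac{\rho s}{2500\,k}\Bigr)^{1/\beta}.$$

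*If $Q_0\ge s$, then every $\varphi$-fair scheduler has queue size at least $Q_0/\sqrt k$ and latency at least $\bigl(Q_0/(s\sqrt k)-2\bigr)/\rho$.*

*Proof.* Take $c_1=2c_0+32$, and write $u=\rho s/(2500k)$. The assumption $Q_0\ge s$ forces $u>1$ and $\beta<1$. In particular, $k\ge4c_0^2$. Put

$$n=\lceil Q_0\rceil,\qquad J=\lfloor s/(4k)\rfloor,\qquad\lambda=\rho J/2 .$$

Then $e^5u<\rho s/(16k)\le\lambda\le n$. Take the multigraph of Lemma 5.1.

*The pattern.* Say that two edges *clash* if an endpoint of one differs from an endpoint of the other by less than $J$. Each edge clashes with fewer than $4Jk\le s$ others. We can therefore assign shards to edges greedily so that clashing edges receive different shards. For each non-isolated vertex $i$, generate at time $i/\lambda$ a transaction $T_i$ that accesses the shards of the edges at $i$.

Among any $J$ consecutive indices, at most two transactions access a given shard. The indices generated in an interval of length $\tau$ are covered by $\lfloor\lambda\tau/J\rfloor+1$ such blocks. The congestion is thus at most $\rho\tau+2$, and the pattern is admissible.

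*The bound.* By averaging, some outcome of the coins has $T_i\prec T_j$ for at least a $\varphi$ fraction of the edges $i<j$. Fix it. Let $t=\lceil n/\lambda\rceil+1\le3n/\lambda$. Let $Q$ be the number of transactions with $\mathrm{ex}(T_i)\ge t$. All of them are pending at time $t-1$.

Put $y_i=\min\{\mathrm{ex}(T_i),t\}$, with $y_i=1$ for isolated vertices. Except on at most $kQ$ edges, $T_i\prec T_j$ implies $y_i<y_j$. Lemma 5.1 gives

$$\varphi\le\frac12+\frac{\ln t+2}{2(H_n-1)}+\frac{c_0}{\sqrt k}+\frac{16Q}n .$$

Suppose that $Q<Q_0/\sqrt k$. Then $1-\beta\le(\ln t+2)/(H_n-1)$, so

$$(1-\beta)\bigl(\ln n-\tfrac12\bigr)\le\ln n-\ln\lambda+\ln3+2 .$$

Since $n\le2Q_0$, it follows that $\ln\lambda\le\beta\ln n+3.6\le\ln u+4.3$. This contradicts $\lambda>e^5u$. Hence $Q\ge Q_0/\sqrt k$.

If the latency is $L$, these $Q$ transactions were generated within an interval of length $L$. Therefore $Q\le s(\rho L+2)$, which gives the latency bound. ∎

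## 6 Fair Schedulers with a Single Leader

**High-level Idea:** We keep the pre-fetch and pre-commit design of [1] and change how a batch is ordered. Each transaction receives a random tentative round, chosen so that earlier transactions tend to come first. The few transactions that collide are deferred to the end of the batch.

**Algorithm Details:** Time is divided into epochs of integer length $\tau\ge8\mathfrak D$. Home shards send stamped transactions to the leader as soon as they are generated. Let $C$ bound the number of transactions of one epoch that access any one shard.

> **Algorithm 1** (run by the leader for each epoch)
> 1. Wait until $\mathfrak D$ time units after the epoch ends. Sort its transactions by timestamp, breaking ties arbitrarily.
> 2. Fetch the states of the accessed accounts.
> 3. Give each transaction $T$ a tentative round $r(T)\in[K]$, using the rule of Section 6.1 or Section 6.2.
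> 4. Defer each transaction that has the same tentative round as a conflicting one. Execute the others in their tentative rounds.
> 5. Color the deferred transactions greedily, and execute one color per round.
> 6. Send the ordered results to the destination shards.

**Lemma 6.1.** *If $K+kC\le\tau/2$, then Algorithm 1 produces a valid schedule with latency at most $2\tau$ and queue size at most $2sC$. We have $T\prec T'$ whenever $T$ belongs to an earlier epoch than $T'$. Within an epoch, $T\prec T'$ whenever $r(T)<r(T')$ and $T$ is not deferred.*

*Proof.* A transaction conflicts with at most $k(C-1)$ others of its epoch, so Step 5 takes at most $kC$ rounds. No round contains two conflicting transactions. The six steps take at most $4\mathfrak D+\tau/2\le\tau$ time units, so each epoch is finished by the end of the next. At most two epochs, with at most $sC$ transactions each, are pending at any time. The ordering claims follow from the order of the steps. ∎

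### 6.1 Analysis of the Owner Rule

Fix a positive integer $R$, and put

$$\tau=20kRb+8\mathfrak D,\qquad C=\lfloor\rho\tau+b\rfloor,\qquad\Lambda=3kRC .$$

Pad each set $S(T)$ to size exactly $k$ with dummy shards private to $T$. Draw independent uniform values $\theta_v\in[0,1)$ for all shards. The *owner* of $T$ is the shard of $S(T)$ with the smallest value, and we denote that value by $\theta(T)$.

The variable $U(T)=1-(1-\theta(T))^k$ is uniform on $[0,1)$ and independent of the identity of the owner. Let $\mathrm{pos}(T)\in[C]$ be the timestamp rank of $T$ among the transactions of the epoch that access its owner. Set

$$r(T)=\lfloor\Lambda U(T)\rfloor+\mathrm{pos}(T),\qquad K=\Lambda+C .$$

**Theorem 6.2.** *For $\rho\le1/(20kR)$ and every $b\ge1$, Algorithm 1 with the owner rule is $(\varphi_k-1/R)$-fair. Its latency is at most $40kRb+16\mathfrak D$, and its queue size is at most $2(2b+8\rho\mathfrak D)s$.*

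*Proof.* We have $K+kC\le5kR(\rho\tau+b)\le\tau/2$. Lemma 6.1 gives the latency and the queue size.

Let $T,T'$ be conflicting transactions of one epoch. We claim that, for every integer $d$,

$$\Pr[\theta(T)<\theta(T')\text{ and }r(T')-r(T)=d]\le1/\Lambda .\tag{5}$$

If $\theta(T)<\theta(T')$, then the owner of $T$ lies in $S(T)\setminus S(T')$. In that event, $r(T)$ equals a quantity determined by the values on $S(T)\setminus S(T')$. The variable $r(T')$ is independent of these values, and it takes each value with probability at most $1/\Lambda$. This proves (5).

Transactions with the same owner have different tentative rounds. By (5), applied in both directions, each conflicting transaction collides with $T$ with probability at most $2/\Lambda$. Hence $T$ is deferred with probability at most $2kC/\Lambda$.

Now let $T$ be the earlier transaction. The smallest value on $S(T)\cup S(T')$ lies in $S(T)$ with probability

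$$\frac k{|S(T)\cup S(T')|}\ge\frac k{2k-1}.$$

In this event, either the owners coincide or $\theta(T)<\theta(T')$. If the owners coincide, then $r(T)<r(T')$. If $\theta(T)<\theta(T')$, then $r(T')-r(T)>-C$. By (5), the probability that $\theta(T)<\theta(T')$ and $r(T')\le r(T)$ is therefore at most $C/\Lambda$. Altogether,

$$\Pr[T\prec T']\ge\varphi_k-\frac{(2k+1)C}\Lambda\ge\varphi_k-\frac1R.\qquad∎$$

For fixed $k$, Theorems 4.5 and 6.2 identify $\varphi_k$ as the supremum of the fairness levels compatible with latency $O(b+\mathfrak D)$ for all $s$ and $b$.

### 6.2 Analysis of the Digit Rule

Fix positive integers $R$ and $h$, and let $\rho\le1/(12kR^2)$. An epoch now consists of $2^h$ *ticks*, each of length $12kR^2b$. In one tick, at most $2b$ transactions access any shard, so we may take $C=2^{h+1}b$. A tick contains at most $2^w$ transactions, where $w=\lceil\log(2bs)\rceil$.

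The *position* of $T$ is a number with $h+w$ bits. Its first $h$ bits give the tick of $T$, and its last $w$ bits give the timestamp rank of $T$ within that tick. Both are counted from zero.

Regard the bit locations as a cycle, and *mask* a uniformly random cyclic interval of $w$ of them. Starting from the most significant bit, each position splits into four possibly empty fields $(p_1,p_2,p_3,p_4)$, of which $p_2$ and $p_4$ are masked. If the interval does not wrap around, it forms $p_2$, and $p_4$ is empty. If it wraps around, $p_1$ is empty. Let $j$ be the length of $p_3$, so that $p_1$ has length $h-j$.

For each value of $(p_1,p_2)$, draw a uniform delay $d(p_1,p_2)\in\{0,\dots,R2^j-1\}$. For each transaction, draw a uniform $f(T)\in[F]$, where $F=2bkR$. All draws are independent. The tentative round of $T$ is the lexicographic rank of the triple

$$\bigl(p_1,\ d(p_1,p_2)+p_3,\ f(T)\bigr)$$

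among all possible triples. There are at most $K=2^h(R+1)F$ of them.

**Theorem 6.3.** *Let $\rho\le1/(12kR^2)$ and $\tau=2^h\cdot12kR^2b\ge8\mathfrak D$. Algorithm 1 with the digit rule has latency at most $2\tau$ and queue size at most $2^{h+w+1}$. It is $\varphi$-fair for*

$$\varphi=1-\frac w{2(h+w)}-\frac3R .$$

*Proof.* We have $K+kC=2^{h+1}bk(R^2+R+1)\le\tau/2$, so Lemma 6.1 applies.

Fix the mask and a transaction $T$. A conflicting transaction can collide with $T$ only if it has the same $p_1$. There are two cases.

- **Case 1: it has a different $p_2$.** The transactions with a given $p_1$ lie in $2^j$ ticks, so there are at most $2bk\,2^j$ candidates. Each collides with probability at most $1/(R2^jF)$.
- **Case 2: it has the same $p_2$.** A collision then requires the same $p_3$, and hence the same tick. There are at most $2bk$ candidates, and each collides with probability $1/F$.

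Thus $T$ is deferred with probability at most $1/R^2+1/R\le2/R$.

Let $T'$ be a later transaction of the same epoch. Consider the most significant bit at which the two positions differ.

- If it lies in $p_1$ or $p_3$, then $r(T)<r(T')$.
- If it lies in $p_2$, then the two delays are independent. The delay of $T'$ exceeds that of $T$ by at least $2^j$ with probability at least $1/2-1/R$, and then $r(T)<r(T')$.
- If it lies in $p_4$, then $r(T)<r(T')$ exactly when $f(T)<f(T')$. This has probability $1/2-1/(2F)\ge1/2-1/R$.

This bit is masked with probability $w/(h+w)$. Hence $\Pr[r(T)<r(T')]\ge1-\frac w{2(h+w)}-\frac1R$. Subtracting the probability that $T$ is deferred completes the proof. ∎

**Corollary 6.4 (Exact exponents).** *Fix $\varphi\in(1/2,1)$, $b\ge2$ and $\mathfrak D$. As $s\to\infty$, let $k\to\infty$ with $k=s^{o(1)}$, and let $s^{-o(1)}\le\rho\le1/(12k\lceil\log s\rceil^2)$. The smallest queue size and the smallest latency of a $\varphi$-fair scheduler are, respectively,*

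$$s^{\frac1{2-2\varphi}+o(1)}\qquad\text{and}\qquad s^{\frac{2\varphi-1}{2-2\varphi}+o(1)}.$$

*One scheduler attains both.*

*Proof.* In Theorem 5.2 we have $\beta\to2-2\varphi<1$. Thus $Q_0=s^{1/(2-2\varphi)-o(1)}\ge s$ for large $s$, and both lower bounds follow.

For the upper bounds, use Theorem 6.3 with

$$R=\lceil\log s\rceil,\qquad h=\Bigl\lceil\frac w{2(1-\varphi-3/R)}\Bigr\rceil-w .$$

For large $s$ we have $h\ge1$ and $\tau\ge8\mathfrak D$, and the scheduler is $\varphi$-fair. Moreover, $h+w=(\log s)/(2-2\varphi)+O(1)$. The queue size is therefore $O(s^{1/(2-2\varphi)})$, and the latency is $O(k\log^2s\cdot s^{(2\varphi-1)/(2-2\varphi)})$. ∎

## 7 Conclusions

For fixed $k$, the single-leader guarantees of [1] can be combined, up to constant factors, with any fixed fairness level below $k/(2k-1)$. They cannot be combined with any fixed level above it. For large subpolynomial $k$ and constant burstiness, we determined the exponents of the queue size and latency that higher fairness requires at near-optimal rates.

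Three questions remain open. We do not settle the boundary case $\varphi=k/(2k-1)$. For fixed $k$ above the threshold, we do not know the optimal exponent of $s$ in the latency. Finally, Theorem 4.5 uses burstiness polynomial in $s$, and the threshold for a given constant burstiness may be higher.
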